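# THREE MARGINALS SUFFICE FOR I-PROJECTION UNDER RATIONAL LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

For rational-valued constraint functions on a finite set, a finite extension of the sample space turns $I$-projection on a linear family into ordinary iterative scaling of three marginals, and generalized iterative scaling into a block version of that procedure. Two marginals are not enough in general, but they are enough for every binary logistic regression with rational covariates.

*AMS 2020 subject classifications.* 62B10, 62H17, 65K10.

*Key words and phrases.* Generalized iterative scaling, iterative proportional fitting, $I$-projection, three-way tables, logistic regression.

## 1. Introduction.

Let $Q$ be a strictly positive probability distribution (PD) on a finite set $\mathscr X$. Every linear family of PD's on $\mathscr X$ can be written as

$$\mathscr L=\Big\{P:\ \sum_x P(x)f_i(x)=a_i,\ i=1,\dots,k\Big\},\qquad f_i\ge 0,\quad \sum_i f_i=1. \tag{1}$$

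We assume $\mathscr L\neq\varnothing$ and write $P^*$ for the $I$-projection of $Q$ on $\mathscr L$, the member of $\mathscr L$ with least divergence $I(P\|Q)=\sum_x P(x)\log(P(x)/Q(x))$.

If the constraints prescribe marginals, $P^*$ is found by scaling these marginals in turn. Otherwise one may use the generalized iterative scaling of Darroch and Ratcliff [5]. In normalized form it starts from $P_0=Q$ and reads

$$P_{n+1}(x)=c_{n+1}P_n(x)\prod_i\Big(\frac{a_i}{a_{i,n}}\Big)^{f_i(x)},\qquad a_{i,n}=\sum_xP_n(x)f_i(x), \tag{2}$$

where $c_{n+1}$ is a norming constant, $0/0=0$ and $0^0=1$. Csiszár [4] showed that on the extended space $\mathscr X\times\{1,\dots,k\}$ each step of (2) splits into two $I$-projections. The first scales a marginal. The second restores a conditional distribution, and it produces the geometric mean in (2).

We ask whether the second kind of operation is needed. Can a further extension of the sample space reduce the problem to the scaling of marginals alone, and how many marginals does this take?

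If the $f_i$ are rational-valued, three marginals suffice, whatever $Q$ and the $a_i$ may be. One is the marginal used in [4]. The other two equal a fixed distribution that does not involve the data, and fitting these two jointly reproduces (2) exactly. If the span of the $f_i$ has no rational basis and $\mathscr L$ has a strictly positive member, no finite extension works for all $Q$, with any number of marginals. For rational points $(f_1(x),\dots,f_k(x))$ in general position we determine the least number of marginals. We also show that binary logistic regression with rational covariates needs only two, while logistic regression with three categories can need three.

The closest earlier result seems to be that of De Loera and Onn [6], who represent every rational polytope as a three-way transportation polytope of polynomial size. Their representation concerns the feasible set. It introduces slack entries that change the divergence, so it does not transfer $I$-projections. Coons, Langer and Ruddy [2] study how iterative scaling depends on the choice of marginals on a fixed sample space. Qu, Galichon, Gao and Ugander [8] identify maximum likelihood estimation in Luce choice models without covariates, including the Bradley–Terry model, with two-way scaling. Our constructions use the pivotal sampling method of Deville and Tillé [7], the familiar device of a uniform dither, and the differentiation formula for box splines [1].

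## 2. The results.

Write $f=(f_1,\dots,f_k)$, let $\mathscr F$ be the linear span of the $f_i$, and put $\dim\mathscr F=d+1$. The constants belong to $\mathscr F$. We use the pairing $\langle\gamma,\varphi\rangle=\sum_x\gamma(x)\varphi(x)$ and denote the annihilator of $\mathscr F$ by $\mathscr F^\perp$.

An *extension* of $\mathscr X$ consists of a finite set $\mathscr Z$, a map $\pi$ of $\mathscr Z$ onto $\mathscr X$, and weights $v(z)>0$ that sum to 1 on each fibre of $\pi$. Averaging over the fibre of $x$ with these weights is denoted by $E[\,\cdot\mid x]$. The *lift* of a PD $P$ on $\mathscr X$ is $\tilde P(z)=P(\pi z)v(z)$. If a PD $S$ on $\mathscr Z$ has $\mathscr X$-marginal $P$, then

$$I(S\|\tilde Q)=I(P\|Q)+I(S\|\tilde P). \tag{3}$$

Given functions $T_1,\dots,T_m$ on $\mathscr Z$, $m\ge1$, a *marginal family* is the set of all PD's on $\mathscr Z$ under which each $T_j$ has a prescribed distribution.

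We say that *$m$ marginals suffice* for $\mathscr L$ if there are an extension and such a family $\mathscr M$ with the following property: for every strictly positive $Q$, the $I$-projection of $\tilde Q$ on $\mathscr M$ has $\mathscr X$-marginal $P^*$. The projection is not required to be a lift.

Two facts from [3] will be used, for a strictly positive PD $R$ on a finite set. By Theorem 2.2 there, the $I$-projection $R^*$ of $R$ on a nonempty linear family satisfies

$$I(S\|R)\ge I(S\|R^*)+I(R^*\|R) \tag{4}$$

for every $S$ in the family. By Theorem 3.2, cyclic $I$-projections on finitely many linear families with nonempty intersection, started at $R$, converge to the $I$-projection of $R$ on the intersection.

Our question reduces to two conditions on an extension and its functions $T_1,\dots,T_m$:

(A) Every $\varphi\in\mathscr F$ can be written as $\varphi(\pi z)=\sum_j u_j(T_j(z))$.

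(B) For every $j$ and every function $u$, the function $x\mapsto E[u(T_j)\mid x]$ belongs to $\mathscr F$.

**Lemma 1.** (i) *Under* (A) *and* (B), *the lifts of all members of $\mathscr L$ have the same $T_j$-marginals. The $I$-projection of $\tilde Q$ on the marginal family so determined is the lift of $P^*$.*

(ii) *If $\mathscr L$ has a strictly positive member and $m$ marginals suffice for $\mathscr L$, then some extension with $m$ functions satisfies* (A) *and* (B).

*Proof.* (i) The first assertion follows from (B). By (A), every member of the marginal family has its $\mathscr X$-marginal in $\mathscr L$. The lift of $P^*$ therefore minimizes both terms on the right of (3).

(ii) Let $R_Q$ be the $I$-projection of $\tilde Q$ on $\mathscr M$, and let $\mathscr L^+$ be the set of strictly positive members of $\mathscr L$. For $P\in\mathscr L^+$ the $\mathscr X$-marginal of $R_P$ is $P$. Put $G(P)=I(R_P\|\tilde P)$. For $P,P'\in\mathscr L^+$, (3) and (4) give

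$$I(P'\|P)+G(P')=I(R_{P'}\|\tilde P)\ge I(R_{P'}\|R_P)+G(P). \tag{5}$$

Together with the symmetric inequality, this shows that $G(P')-G(P)=O(|P'-P|^2)$ as $P'\to P$. Hence $G$ is constant on the convex set $\mathscr L^+$.

Now (5) says that $I(R_{P'}\|R_P)\le I(P'\|P)$. By the chain rule for divergence, $R_P$ and $R_{P'}$ have the same conditional distributions given $x$. Thus $R_P(z)=P(\pi z)v^*(z)$, with $v^*$ independent of $P$. We verify (A) and (B) for the extension formed by $v^*$ on its support $\mathscr Z^*$.

Since $R_P\in\mathscr M$, the function $E[u(T_j)\mid x]$, computed with $v^*$, has the same mean under all $P\in\mathscr L^+$. Differences of members of $\mathscr L^+$ span $\mathscr F^\perp$, so (B) holds.

For (A), fix $P\in\mathscr L^+$ and $\varphi\in\mathscr F$, and take $Q$ proportional to $Pe^{-\varphi}$. The $I$-projection of $Q$ on $\mathscr L$ is $P$, so $R_Q$ has $\mathscr X$-marginal $P$. By (3) it follows that $R_Q=R_P$. This minimizer is positive on $\mathscr Z^*$, so by Lagrange multipliers $\log(R_P/\tilde Q)$ has the form $\sum_j u_j(T_j)$ there. Subtracting the corresponding expression for $\varphi=0$ gives (A). ∎

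Let $m(\mathscr F)$ be the least $m$ for which (A) and (B) can be satisfied, and put $m(\mathscr F)=\infty$ if there is none. By Lemma 1, this is the least number of marginals that suffice for any family (1) having a strictly positive member.

The main construction rounds a point of the simplex to a random vertex, in such a way that the rounding error is the difference of two random vectors with one fixed distribution. Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb R^k$.

**Lemma 2.** *For all positive integers $k,N$ there is a PD $\nu$ on $\mathbb Z^k$, with at most $(kN^2)^{k-1}$ atoms, having the following property. For every vector $h$ of $k$ nonnegative integers with sum $N$ there are random variables $Y\in\{1,\dots,k\}$, $U$ and $U'$ such that $U$ and $U'$ both have distribution $\nu$ and*

$$Ne_Y-h=U'-U. \tag{6}$$

*In particular, $\Pr\{Y=i\}=h_i/N$.*

*Proof.* For $1\le i<j\le k$ and $1\le s\le N$, let $\xi_{ijs}$ be uniform on $\{0,\dots,s-1\}$, all independent. Put

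$$U=\sum_{i<j}\sum_s\xi_{ijs}(e_i-e_j), \tag{7}$$

and let $\nu$ be its distribution. Each coordinate of $U$ takes at most $1+(k-1)N(N-1)/2\le kN^2$ values, and the coordinates sum to zero. This gives the bound on the number of atoms.

Start with the vector $w=h$ and visit each pair $i<j$ once, in a fixed order. At the pair $(i,j)$ let $s=w_i+w_j$. If $s=0$, do nothing. Otherwise set

$$\xi'_{ijs}=(\xi_{ijs}-w_i)\bmod s$$

and add $(\xi'_{ijs}-\xi_{ijs})(e_i-e_j)$ to $w$. All entries of $\xi'$ not defined in this way are taken equal to those of $\xi$.

The step replaces $(w_i,w_j)$ by $(s,0)$ if $\xi_{ijs}<w_i$, and by $(0,s)$ otherwise. This is a step of the pivotal method [7]. A zero coordinate stays zero, and after the visit to $(i,j)$ one of $w_i,w_j$ is zero. The final vector is therefore $Ne_Y$ for some $Y$. If $U'$ is defined by (7) with $\xi'$ in place of $\xi$, then (6) holds.

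The map $\xi\mapsto\xi'$ is one-to-one. Indeed, consider the first pair $(i,j)$ at which two arrays differ. The vector $w$ is the same for both when this pair is reached, so the same cyclic shift is applied to the same entry, and the images still differ at $(i,j)$. Thus $\xi'$ is uniformly distributed, like $\xi$, and $U'$ has distribution $\nu$. The last assertion follows by taking expectations in (6). ∎

Suppose now that all the numbers $Nf_i(x)$ are integers. Apply Lemma 2 to $h=Nf(x)$ and let $v(x,i,u)=\Pr\{Y=i,U=u\}$. Let $\mathscr Z$ consist of the triples $z=(x,i,u)$ with $v(z)>0$, and put

$$\pi z=x,\qquad T_1=i,\qquad T_2=u,\qquad T_3=u+Ne_i-Nf(x). \tag{8}$$

Summing over $u$ recovers the extension of [4]. Let $\mathscr M_1,\mathscr M_2,\mathscr M_3$ be the families of PD's on $\mathscr Z$ under which $T_1,T_2,T_3$, respectively, have the distributions $(a_1,\dots,a_k)$, $\nu$, $\nu$.

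**Theorem 1.** *Let the $f_i$ be rational-valued, and use the extension* (8).

(a) *Ordinary iterative scaling of the three marginals, started at $\tilde Q$, converges to the lift of $P^*$.*

(b) *Alternating $I$-projections on $\mathscr M_1$ and on $\mathscr M_2\cap\mathscr M_3$, started at $\tilde Q$, give after $2n$ steps the lift of the PD $P_n$ in* (2).

*Proof.* Given $x$, the distributions of $T_1,T_2,T_3$ are $f(x),\nu,\nu$. This proves (B). Condition (A) follows from the identity

$$f(\pi z)=e_{T_1}+(T_2-T_3)/N. \tag{9}$$

Scaling a marginal is $I$-projection on the corresponding $\mathscr M_j$, so (a) follows from Lemma 1(i) and Theorem 3.2 of [3].

For (b), observe by induction that every $P\in\mathscr L$ satisfies $P\ll P_n$. Hence $a_{i,n}>0$ whenever $a_i>0$. With $\rho_i=a_i/a_{i,n}$, the $I$-projection of $\tilde P_n$ on $\mathscr M_1$ is $R=\tilde P_n\,\rho_{T_1}$.

Let $S\in\mathscr M_2\cap\mathscr M_3$ have $\mathscr X$-marginal $P$. Taking expectations under $S$ in (9) gives $S\{T_1=i\}=\sum_xP(x)f_i(x)$. Therefore, with the value $+\infty$ allowed and $0\log 0=0$,

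$$I(S\|R)=I(S\|\tilde P_n)-\sum_{x,i}P(x)f_i(x)\log\rho_i=I(S\|\tilde P_{n+1})+\log c_{n+1}.$$

Every lift belongs to $\mathscr M_2\cap\mathscr M_3$, so the minimizing $S$ is $\tilde P_{n+1}$. ∎

We turn to the question whether fewer marginals will do. Conditions (A) and (B) are preserved when $\mathscr X$ is replaced by a subset and $\mathscr Z$ by its preimage. They are also preserved when a point is duplicated together with its fibre. So there is no loss in assuming that $f$ is one-to-one.

Call $\mathscr F$ *rational* if it has a basis of rational-valued functions. The points $f(x)$ span an affine space of dimension $d$. A set of them is in *general position* if any $d+1$ of its members are affinely independent.

**Theorem 2.** *Let $f$ be one-to-one.*

(a) *If $\mathscr F$ is rational, then $m(\mathscr F)\le3$. Otherwise $m(\mathscr F)=\infty$.*

(b) *$m(\mathscr F)=1$ iff $|\mathscr X|=d+1$. If $\mathscr F$ is rational and $|\mathscr X|=d+2$, then $m(\mathscr F)=2$.*

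(c) *If $m(\mathscr F)\le2$, then*

$$\varphi^3\in\mathscr F+\varphi\mathscr F\qquad\text{for every }\varphi\in\mathscr F. \tag{10}$$

*In this case the products of two members of $\mathscr F$ span all functions on $\mathscr X$, so that $|\mathscr X|\le\binom{d+2}{2}$.*

(d) *If $d\ge1$ and some $d+3$ of the points $f(x)$ are in general position, then $m(\mathscr F)\ge3$.*

Thus, for rational $\mathscr F$ with $d\ge1$ and all points in general position, $m(\mathscr F)=\min(|\mathscr X|-d,\,3)$.

*Proof.* (a) Let $1,\varphi_1,\dots,\varphi_d$ be a rational basis of $\mathscr F$. After rational shifts and rescalings, the $\varphi_i$ are nonnegative with sum at most 1. Adjoining $1-\sum\varphi_i$ gives functions that span $\mathscr F$ and to which the construction (8) applies.

Conversely, assume (A) and (B). Let $\mathscr S$ be the space of functions $\sum_ju_j(T_j)$ on $\mathscr Z$. Then

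$$\mathscr F=\{\varphi:\varphi\circ\pi\in\mathscr S\}.$$

One inclusion is (A), and the other follows from (B) by applying $E[\,\cdot\mid x]$. Since $\mathscr S$ is spanned by indicator functions, $\mathscr F$ is the solution space of a linear system with rational coefficients.

(b) If $|\mathscr X|=d+1$, then $\mathscr F$ contains all functions, and we take $\mathscr Z=\mathscr X$, $T_1=x$. Conversely, let $m(\mathscr F)=1$. Products of members of $\mathscr F$ are functions of $T_1$ by (A), so they lie in $\mathscr F$ by (B). An algebra that contains the constants and separates points contains all functions on $\mathscr X$.

Now let $\mathscr F$ be rational and $|\mathscr X|=d+2$. Then $\mathscr F^\perp$ is spanned by an integer vector $\gamma$. Its positive and negative parts have the same sum $K$, and $K\geq2$ because $f$ is one-to-one. In a table with rows and columns indexed modulo $K$, distribute the cells $(l,l)$ among the points with $\gamma(x)>0$, and the cells $(l,l+1)$ among those with $\gamma(x)<0$. Each such $x$ receives $|\gamma(x)|$ cells of equal weight. Give each remaining point a single cell in a new row and a new column. Let $T_1$ be the row and $T_2$ the column.

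The first $2K$ cells form a cycle. A function on the cells is a sum of a row function and a column function iff its alternating sum around this cycle vanishes. For $\varphi\circ\pi$ that sum is $\langle\gamma,\varphi\rangle$, which proves (A).

The conditional probability of a row or column, as a function on $\mathscr X$, is either $1_x/|\gamma(x)|+1_{x'}/|\gamma(x')|$ with $\gamma(x)>0>\gamma(x')$, or $1_x$ with $\gamma(x)=0$. Both are orthogonal to $\gamma$, which proves (B).

(c) Write $\varphi\circ\pi=u+w$, where $u$ is a function of $T_1$ and $w$ of $T_2$. The identity

$$(u+w)^3=3(u+w)(u^2+w^2)-2(u^3+w^3)$$

yields

$$\varphi(x)^3=3\varphi(x)E[u^2+w^2\mid x]-2E[u^3+w^3\mid x].$$

Now (10) follows from (B). By polarization, every product of three members of $\mathscr F$ lies in the span of the products of two. This span is therefore an algebra. It contains the constants and separates points, so it contains all functions.

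(d) Passing to a subset, assume $|\mathscr X|=d+3$. Suppose that (A) and (B) hold with $m=2$. Both conditions extend to complex scalars, which we use in the rest of this proof, keeping the pairing bilinear. The space $\mathscr F^\perp$ has dimension 2. By general position, each of its nonzero members vanishes at no more than one point.

First we find a basis $\gamma,\gamma'$ of $\mathscr F^\perp$ such that

$$\gamma\text{ vanishes nowhere},\qquad\sum_x\gamma'(x)^2/\gamma(x)=0. \tag{11}$$

For each $x$, the members of $\mathscr F^\perp$ vanishing at $x$ form a proper subspace; otherwise some nonzero member would vanish at a second point. We may therefore begin with a basis in which $\gamma'$ vanishes nowhere. The numbers $t_x=-\gamma(x)/\gamma'(x)$ are distinct. Since $\gamma$ and $\gamma'$ both sum to zero, as $t\to\infty$,

$$\psi(t):=\sum_x\frac{\gamma'(x)^2}{\gamma(x)+t\gamma'(x)}=\sum_x\frac{\gamma'(x)}{t-t_x}=t^{-3}\sum_x\frac{\gamma(x)^2}{\gamma'(x)}+O(t^{-4}).$$

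If the last sum is zero, interchange $\gamma$ and $\gamma'$. If not, $\psi(t)\prod_x(t-t_x)$ is a polynomial of degree $d\ge1$ that is nonzero at every $t_x$. Take a root $t_0$ and replace $\gamma$ by $\gamma+t_0\gamma'$. In both cases (11) holds.

Put $g=\gamma'/\gamma$ and $\mu_r=\langle\gamma,g^r\rangle$. Then $\mu_0=\mu_1=\mu_2=0$. The values of $g$ are distinct, so by the Vandermonde determinant not all $\mu_r$ vanish. Let $p\ge3$ be the least index with $\mu_p\ne0$. Since $g^r\in\mathscr F$ iff $\mu_r=\mu_{r+1}=0$, the function

$$\varphi_t=\sum_{r=1}^{p-2}(-1)^{r-1}t^rg^r/r$$

belongs to $\mathscr F$ for every $t$. Applying (A) to each power of $g$, write $\varphi_t\circ\pi=u_t+w_t$. Here $u_t$ is a function of $T_1$ and $w_t$ of $T_2$, and both are $O(t)$ as $t\to0$. By (B), the two functions

$$A_t(x)=\tfrac12E[e^{-u_t}+e^{-w_t}\mid x],\qquad e^{\varphi_t(x)}A_t(x)=\tfrac12E[e^{w_t}+e^{u_t}\mid x]$$

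belong to $\mathscr F$. Also $A_t=1-tg/2+O(t^2)$.

As $\varphi_t$ is a truncation of the series for $\log(1+tg)$, and $2p-2\ge p+1$,

$$e^{\varphi_t}=(1+tg)(1-\eta_t)+O(t^{p+1}),\qquad\eta_t=(-1)^p\Big(\frac{t^{p-1}g^{p-1}}{p-1}-\frac{t^pg^p}{p}\Big).$$

Now $\langle\gamma,e^{\varphi_t}A_t\rangle=0$, and also $\langle\gamma,(1+tg)A_t\rangle=\langle\gamma+t\gamma',A_t\rangle=0$. Subtracting, we obtain

$$\langle\gamma,\eta_t(1+tg)A_t\rangle=O(t^{p+1}).$$

But $(1+tg)A_t=1+tg/2+O(t^2)$, so the coefficient of $t^p$ on the left is

$$(-1)^p\mu_p\Big(\frac1{2(p-1)}-\frac1p\Big).$$

This is nonzero because $p\ge3$, a contradiction. ∎

Without general position, two marginals may suffice even when $|\mathscr X|-d$ is large. Logistic regression with $q$ categories and covariate vectors $b_1,\dots,b_J\in\mathbb R^r$ corresponds to

$$\mathscr X=\{1,\dots,J\}\times\{0,\dots,q-1\},\qquad\mathscr F=\{(j,l)\mapsto\alpha_j+\beta_l\cdot b_j\}, \tag{12}$$

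where $\alpha_j\in\mathbb R$ and $\beta_l\in\mathbb R^r$ are arbitrary.

**Theorem 3.** *In* (12), *let the $b_j$ be rational. If $q=2$, then $m(\mathscr F)\le2$. If $q\ge3$ and $b_j=(1,t_j)$, where the $t_j$ take at least four values, then $m(\mathscr F)=3$.*

*Proof.* For $q=2$, the members of $\mathscr F$ are the functions $\alpha_j+l\,\beta\cdot b_j$. After rescaling we may assume $b_j\in\mathbb Z^r$.

Let $\zeta$ be a random vector with a smooth, compactly supported density whose integer translates sum to 1. Such a density is obtained by convolving the indicator of the unit cube with any smooth, compactly supported density. Let $\tau_1,\dots,\tau_J$ be uniform on $[0,1]$, independent of each other and of $\zeta$. Denote by $B$ the density of $\zeta+\sum_i\tau_ib_i$, and by $B_j$ that of the same sum without the term $\tau_jb_j$. Then

$$\sum_{s\in\mathbb Z^r}B_j(s)=1,\qquad B(y)=\int_0^1B_j(y-tb_j)\,dt.$$

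Differentiating in the direction $b_j$, as for box splines [1], gives

$$b_j\cdot\nabla B(y)=B_j(y)-B_j(y-b_j). \tag{13}$$

Let $\mathscr Z$ consist of the triples $(j,l,s)$ with $s\in\mathbb Z^r$ and $B_j(s)>0$, and put

$$\pi(j,l,s)=(j,l),\qquad v(j,l,s)=B_j(s),\qquad T_1=(j,s),\qquad T_2=s+lb_j. \tag{14}$$

Condition (A) holds because

$$\alpha_j+l\,\beta\cdot b_j=(\alpha_j-\beta\cdot s)+\beta\cdot T_2.$$

The conditional distribution of $T_1$ given $(j,l)$ depends only on $j$, and all functions of $j$ lie in $\mathscr F$. By (13), for $y\in\mathbb Z^r$ and $l\in\{0,1\}$,

$$\Pr\{T_2=y\mid j,l\}=B_j(y-lb_j)=B_j(y)-l\,b_j\cdot\nabla B(y),$$

which again lies in $\mathscr F$. This proves (B).

For the second assertion, restrict to $l\in\{0,1,2\}$ and to four indices $j$ with distinct $t_j$. Choose $\lambda\ne0$ with $\sum\lambda_jt_j^i=0$ for $i=0,1,2$; then $\sum\lambda_jt_j^3\ne0$. Put

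$$(w_0,w_1,w_2)=(1,-2,1),\qquad\gamma(j,l)=\lambda_jw_l,\qquad\varphi(j,l)=t_jl.$$

Then $\varphi\in\mathscr F$. Since $\sum w_l=\sum lw_l=0$, both $\gamma$ and $\gamma\varphi$ lie in $\mathscr F^\perp$. Thus $\gamma$ annihilates $\mathscr F+\varphi\mathscr F$. However, $\langle\gamma,\varphi^3\rangle=6\sum\lambda_jt_j^3\ne0$. So (10) fails, and $m(\mathscr F)=3$ by Theorem 2. ∎

## 3. Discussion.

When the $a_i$ are sample means, $P^*$ is the maximum likelihood estimate in the exponential family generated by $Q$ and $\mathscr F$, provided that this estimate exists; see [4], Section 3. If $f$ is one-to-one, (9) identifies $\mathscr Z$ with a set of cells of a three-way table. Every log-linear model with a rational design and an intercept is thus fitted by fitting quasi-independence, with cell weights $\tilde Q$, in an incomplete three-way table. The sample enters only through the first marginal. Neither positivity of the $a_i$ nor existence of the estimate is needed in Theorem 1.

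In (14), each row $(j,s)$ has two cells, lying in the columns $s$ and $s+b_j$. For uniform $Q$ this is a weighted Bradley–Terry problem in the form used in [8], with lattice points as players. If the logistic regression has a maximum likelihood estimate $\hat\beta$, then $\exp(\hat\beta\cdot s)$ is a maximum likelihood system of strengths, although no log-linear form was imposed on the strengths.

Very small problems can require three marginals. Prescribing the mean of a die is one, by Theorem 2(d). Complete independence in a $2\times2\times2$ table is another, by Theorem 2(c), since products of two additive functions do not span the three-factor interaction. The bound in (c) is attained by the points $f=(e_i+e_j)/2$, $i\le j$: take $(T_1,T_2)$ to be $(i,j)$ in random order.

The rationality condition comes from the finiteness of $\mathscr Z$. For real $f_i$, repeat the proof of Lemma 2 with $N=1$ and $h=f(x)$. Let $s$ range over the finitely many positive subset sums of the coordinates of the vectors $f(x)$, and take $\xi_{ijs}$ uniform on $[0,s)$. The successive rotations preserve the product measure, by Fubini's theorem. Hence (A) and (B) hold on an infinite extension, with bounded random vectors $T_2$ and $T_3$.

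No computational saving is claimed for Theorem 1. Its table is large, and for extensions of this form that is unavoidable. Let $N\ge2$, and let $f$ take the $2k-1$ values $e_1,\dots,e_k$ and $(e_i+(N-1)e_k)/N$, $i<k$. Consider any extension satisfying (A) in which $T_1$ has conditional distribution $f(x)$, while the conditional distributions of $T_2$ and of $T_3$ do not depend on $x$. Write

$$Nf(x)=u(T_1)+U-U',$$

where $U$ and $U'$ are functions of $T_2$ and $T_3$, respectively, with mean zero. The points $f(x)=e_i$ show that $u(i)=Ne_i$ and that $U$ and $U'$ have the same distribution. At the point $(e_i+(N-1)e_k)/N$, the difference $U'-U$ equals $N-1$ or $-1$ times $e_i-e_k$. Both multipliers are $-1$ modulo $N$. So every line in this direction that meets the support of $U$ meets it in at least $N$ points. These $k-1$ directions are independent, and induction on their number shows that $T_2$ takes at least $N^{k-1}$ values. Lemma 2 uses at most $(kN^2)^{k-1}$.

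Two questions are left open. We do not know whether three-marginal extensions of some other form can always have polynomial size. And for points not in general position, Theorems 2 and 3 give necessary conditions and sufficient conditions for $m(\mathscr F)=2$, but not a complete classification.
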